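# Multilevel Binary Sketches for Persistent Homology: Optimal Memory for the Distance to a Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance to a measure (DTM) is a standard way to make persistent homology robust to outliers. We determine how much memory its persistence diagrams require when the data are read once, or are summarized in pieces and merged. For points in the unit ball of $\mathbb R^d$, mass parameter $\beta$, and bottleneck error $\epsilon$ in the squared DTM, the answer is

$$\widetilde\Theta\left(\frac{\min\{\sqrt d,\ 1/\epsilon\}}{\beta\epsilon^2}\right)\ \text{bits}$$

once $d$ is at least logarithmic in $1/(\beta\epsilon)$. In unrestricted dimension this is $\widetilde\Theta(\beta^{-1}\epsilon^{-3})$. The upper bound is attained by a mergeable sketch made of random sign codes of unequal lengths. It covers all homological degrees and all masses above $\beta$ at once. The lower bound holds for every randomized one-pass algorithm, already for the first birth time. Its proof builds a probabilistically checkable proof of proximity into a point cloud. We also show that no packing of degree-zero diagrams can give this bound.

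## 1 Introduction

The DTM replaces the distance to the nearest data point by an average over the nearest fraction $\beta$ of the data (Chazal et al., 2011). Its topology therefore depends only on features that carry mass. This suggests that a small summary should suffice to recover it, even in high dimension.

The binary measure sketches of Anonymous (2027) pursue this idea. They keep $M$ weighted representatives with $b$ bits each, and certify the persistence of a DTM-weighted Rips filtration. The representatives must cover the sample, so $M$ can be exponential in the dimension. The accompanying lower bound is $\Omega(\min\{n,1/\beta,1/\epsilon\})$ bits for $n$ points. This leaves the basic question open: *how many bits does a measure sketch need in order to retain DTM persistence, and how should they be divided among the points?*

We answer it for the sublevel filtration of the DTM itself. An optimal sketch gives different points different code lengths. Many points receive short codes and a few receive long ones, and the number of points with $b$ bits is proportional to $b^{-1/2}$. Measured in the squared DTM, the resulting cost grows like $\sqrt d$ until $d$ reaches $\epsilon^{-2}$, and then stops growing.

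The results are the following.

1. A mergeable sketch with $\widetilde O(\min\{\sqrt d,1/\epsilon\}/(\beta\epsilon^2))$ bits and one counter recovers the diagrams of all degrees to error $\epsilon$ (Theorem 2).
2. Every one-pass algorithm needs this many bits, up to logarithmic factors (Theorem 3). The bounds match in $d$, $\beta$ and $\epsilon$ simultaneously.
3. Offline, the degree-zero diagram takes only $\widetilde O(\epsilon^{-2})$ bits (Proposition 4). The remaining factor is the cost of not knowing the rest of the data.
4. The Rips-type filtration of Anonymous (2027) needs one-pass memory exponential in $d$, even at constant error (Proposition 5). The change of target is therefore necessary.

Here $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(1/(\beta\epsilon))$ and the counter for $n$. Sections 4 and 5 explain the arguments, and the appendices contain the complete proofs.

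## 2 Related work

Chazal et al. (2018) study estimation of the squared DTM from samples. Sheehy (2014) and Arya et al. (2021) show that random projections preserve the persistence of distance functions and of the DTM. Estimating a mass of order $\beta$ to relative error $\epsilon$ takes about $\beta^{-1}\epsilon^{-2}$ uniform samples. Storing each of them accurately, with or without projection, leads to about $\min\{d,\epsilon^{-2}\}/(\beta\epsilon^2)$ bits. Theorem 2 replaces the numerator by its square root.

Other work bounds the size of approximating complexes (Alonso, 2025; McCabe, 2026), or compresses a diagram that has already been computed (Sheehy & Sheth, 2021). Charikar & Waingarten (2022) sketch optimal clustering costs in space polynomial in $1/\epsilon$ and polylogarithmic in $nd$. We know of no earlier tight streaming bound for DTM persistence.

Our codes are the hyperplane signs of Charikar (2002), with the Euclidean calibration used by Anonymous (2027). Telescoping over accuracy levels is the multilevel Monte Carlo method (Heinrich, 2001; Giles, 2008). The covering estimates follow Maurey, Carl (1985) and Zhang (2002). The tensor expansion of the sine is familiar from proofs of Grothendieck's inequality (Alon & Naor, 2006). What is new in the upper bound is a reduction of all-degree persistence to a family of functions small enough for multilevel estimation from the codes alone.

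Li et al. (2021) encode about $\epsilon^{-2}$ bits in logarithmic dimension using the spectrum of a convolution on the cube, and Andoni et al. (2020) adapt this to the hinge loss. Our Lemma B.1 is a version of their idea. Their bounds of order $d/\epsilon^2$ concern evaluating a function at a query point, whereas our algorithm has only to report a minimum value. We use the short proofs of proximity of Ben-Sasson & Sudan (2008) and Dinur (2007) to make that value reveal a chosen bit. Fischer & Fortnow (2006) used such proofs for an unconditional separation in property testing.

## 3 Multilevel binary sketches

### 3.1 Target filtration and memory model

The input is a multiset of $n$ points in the closed unit ball $\mathbb B\subset\mathbb R^d$, with empirical measure $\mu$. Let $\mathcal P_\beta$ be the set of probability measures $\nu\le\mu/\beta$. Write $\bar\nu$ for the mean of $\nu$ and $\operatorname{Var}\nu=\int|y-\bar\nu|^2d\nu$. The squared DTM is

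$$F_{\mu,\beta}(x)=\min_{\nu\in\mathcal P_\beta}\big\{|x-\bar\nu|^2+\operatorname{Var}\nu\big\}=\max_{t\in\mathbb R}\Big\{t-\frac1\beta\int(t-|x-y|^2)_+\,d\mu(y)\Big\}.\tag{1}$$

The minimum is attained by normalizing the mass $\beta$ nearest to $x$. The maximum is attained at the $\beta$-quantile of $|x-y|^2$.

We write $\operatorname{Dgm}_qf$ for the degree-$q$ sublevel diagram of $f$ over a fixed field, essential bars included. All functions whose diagrams we take are continuous and semialgebraic with compact sublevel sets, so the diagrams are finite. A uniform perturbation or an interleaving of size $\gamma$ moves them by at most $\gamma$ in the bottleneck distance $d_{\mathrm B}$ (Chazal et al., 2016).

A *one-pass algorithm with $B$ bits* reads the points in arbitrary order and retains at most $B$ bits between them. As in Anonymous (2027), public randomness is free and the decoder may use unlimited computation. A sketch is *mergeable* if the states of two inputs can be combined into a state distributed as that of their union. Every mergeable sketch gives a one-pass algorithm.

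Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 3.2 State and decoder

Fix $\eta=2^{-L}\le1/4$ and $0<\delta\le1/2$, and put $\Lambda=\log(1/(\beta\eta\delta))$. For $0\le\ell\le L$ let

$$\sigma_\ell=2^{-\ell},\qquad b_\ell=\Big\lceil\frac{C_0\Lambda}{\sigma_\ell^2}\Big\rceil,\qquad M_\ell=\Big\lceil\frac{\Lambda^3\sigma_\ell}{\beta\eta^2}\Big\rceil,\qquad M_*=\Big\lceil\frac{\Lambda}{\beta\eta}\Big\rceil,\tag{2}$$

where $C_0$ is a large absolute constant.

Each input point is first rounded to a fixed $\eta$-net of $\mathbb B$ with at most $(3/\eta)^d$ elements. Let $g_1,g_2,\dots$ be public independent standard Gaussian vectors. The *level-$\ell$ record* of a rounded point $y$ consists of the signs of $\langle g_j,y\rangle$ for $j\le b_\ell$ and the norm $\hat r(y)$, rounded down to a multiple of $\eta/16$. If the index of $y$ in the net is shorter, we store that instead. In both cases a record determines the records of all lower levels.

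**Definition 1 (Multilevel binary sketch).** The state consists of the count $n$ and the records of independent uniform samples of the input. There are $M_*$ *anchors* $a_1,\dots,a_{M_*}$, stored at level $L$. For each $\ell$ there are $M_\ell$ further samples, stored at level $\ell$, whose empirical measure is denoted $\mu_\ell$.

To merge states with counts $n_1$ and $n_2$, each slot independently keeps the first record with probability $n_1/(n_1+n_2)$, and otherwise the second.

Let $H_\ell(y,y')$ be the normalized Hamming distance between the first $b_\ell$ signs. Squared distances are estimated by

$$D_\ell(y,y')=\hat r(y)^2+\hat r(y')^2-2\hat r(y)\hat r(y')\cos(\pi H_\ell(y,y'))\ \ge0.$$

The decoder works on the simplex $\Delta$ of probability vectors on the anchors. For $\alpha\in\Delta$ put

$$G_\ell(\alpha,y)=\sum_i\alpha_iD_\ell(a_i,y),\qquad \phi_\ell(\alpha,t;y)=\big(t-\sigma_\ell-G_\ell(\alpha,y)\big)_+,$$

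and $\psi_\ell=\phi_\ell-\phi_{\ell-1}$, with $\phi_{-1}=0$. Define

$$\hat h(\alpha,t)=\sum_{\ell=0}^L\int\psi_\ell(\alpha,t;y)\,d\mu_\ell(y).$$

This vanishes for $t\le0$. Given a mass $\beta'\in[\beta,1]$, the decoder outputs the sublevel diagrams on $\Delta$ of

$$\hat f_{\beta'}(\alpha)=\max_{-1\le t\le4}\Big\{t-\frac1{\beta'}\max_{s\le t}\hat h(\alpha,s)\Big\}-\frac12\sum_{i,j}\alpha_i\alpha_jD_L(a_i,a_j).\tag{3}$$

## 4 All-degree guarantees

**Theorem 2 (Mergeable upper bound).** *Let $d\ge1$, $\beta\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$. For a suitable $\eta$ of order $\epsilon/\log(2/\beta)$, the sketch of Definition 1 has at most*

$$C\,\frac{\min\{\sqrt d,1/\epsilon\}}{\beta\epsilon^2}\,\log^8\frac1{\beta\epsilon\delta}+\lceil\log_2(n+1)\rceil$$

*bits. For every input, with probability at least $1-\delta$,*

$$d_{\mathrm B}\big(\operatorname{Dgm}_q\hat f_{\beta'},\ \operatorname{Dgm}_qF_{\mu,\beta'}\big)\le\epsilon\qquad\text{for all }q\ge0\text{ and all }\beta'\in[\beta,1].$$

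The proof, in Appendix A, has three steps.

First, the convex hull of the anchors passes within $O(\sqrt\eta)$ of every mean $\bar\nu$. By (1) the squared DTM is a minimum of paraboloids centered at these means. Restricting it to the hull therefore changes persistence only by the square of that distance, which is $O(\eta)$.

Second, the functions $G_\ell(\alpha,\cdot)$ have metric entropy $\widetilde O(1/s)$ at uniform accuracy $s$. A general family of linear functions would have entropy about $1/s^2$. The gain comes from composing two approximations, each of accuracy $\sqrt s$.

Third, the correction $\psi_\ell$ has size $O(\sigma_\ell)$. The shift by $\sigma_\ell$ in $\phi_\ell$ makes it vanish outside the true ball, whose mass is at most $\beta$ at the optimal threshold $t$. Uniform estimation of this correction then needs about $\sigma_\ell^2\cdot\sigma_\ell^{-1}/(\beta\eta^2)$ samples. Each costs about $\min\{d,\sigma_\ell^{-2}\}$ bits, and

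$$\sigma_\ell\min\{d,\sigma_\ell^{-2}\}\le\min\{\sqrt d,1/\eta\}.\tag{4}$$

## 5 A matching memory lower bound

The essential degree-zero bar is born at $\min F_{\mu,\beta}=\min_{\nu\in\mathcal P_\beta}\operatorname{Var}\nu$. This single number is already as expensive as all the diagrams together.

**Theorem 3 (One-pass lower bound).** *There are absolute constants $C,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $0<\beta\le1/4$ and $d\ge C\log(1/(\beta\epsilon))$. Suppose that a randomized one-pass algorithm estimates $\min F_{\mu,\beta}$ within $\epsilon$, with probability at least $2/3$, on every stream of at most $(\beta\epsilon)^{-C}$ points of $\mathbb B$. Then it uses at least*

$$\frac{\min\{\sqrt d,1/\epsilon\}}{\beta\epsilon^2\log^C(1/\epsilon)}$$

*bits. In particular, this holds for every algorithm that approximates $\operatorname{Dgm}_0F_{\mu,\beta}$ within $\epsilon$.*

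In the proof, Alice supplies the first part of the stream. Bob appends points so that the answer reveals a bit of her input that he chooses. For a centrally symmetric measure of mass $2\beta$ on a sphere, minimizing the variance amounts to maximizing $|\sum_v\pm v|^2$ over signs, for a list of vectors $v$. Both players contribute to this list.

Ignore logarithms and let $K=\min\{\sqrt d,1/\epsilon\}$. Alice stores codewords of length $K$ in $K^2$ coordinates, at $(K\epsilon)^{-2}$ addresses per coordinate. This is $K/\epsilon^2$ bits. Bob selects one coordinate and one address. The objective then rewards $K$ of his signs for agreeing with the selected codeword.

The total reward is only of order $\epsilon$, so no individual symbol can be read from it. Bob therefore adds vectors that penalize the violated clauses of a proof of proximity. The statement being proved is that his signs encode a message whose $u$-th bit is $1$. The full reward is available without penalty exactly when Alice's bit is $1$. Using $1/\beta$ separated clusters gives the remaining factor. Appendix B contains the details.

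## 6 Memory for other models and targets

Table 1 compares the bounds.

**Table 1.** Bits needed for bottleneck error $\epsilon$, in the range of Theorem 3.

| target and model | bits |
|---|---|
| squared DTM, all degrees, one pass | $\widetilde\Theta(\min\{\sqrt d,1/\epsilon\}/(\beta\epsilon^2))$ |
| the same sketch with every record at full length | $\widetilde O(\min\{d,\epsilon^{-2}\}/(\beta\epsilon^2))$ |
| squared DTM, degree zero, offline | $\widetilde O(\epsilon^{-2})$ |
| max-DTM–Rips, degree zero, one pass | $\Omega(\min\{n,2^{cd}\})$ |

The lower bounds of Anonymous (2027) count well-separated degree-zero diagrams. That method cannot prove Theorem 3.

**Proposition 4 (Offline description).** *For $\epsilon\le1/2$, in every dimension, $\operatorname{Dgm}_0F_{\mu,\beta}$ can be described within $\epsilon$ by $O(\epsilon^{-2}\log^2(1/(\beta\epsilon)))$ bits.*

In the max-DTM–Rips filtration of that paper, a simplex enters at the maximum of its diameter and the values of $\sqrt{F_{\mu,\beta}}$ at its vertices. Points of negligible mass can still form bridges in this filtration, which rules out a small sketch.

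**Proposition 5 (The Rips-type target).** *Let $\beta\le1/4$ and $d\ge2$. A one-pass algorithm that approximates the degree-zero max-DTM–Rips diagram of at most $n$ points of $\mathbb B$ within $1/20$, with probability $2/3$, uses $\Omega(\min\{n,2^{cd}\})$ bits.*

Both propositions are proved in Appendix C.

*Remark 6 (Unsquared scale).* The DTM and its square have the same sublevel sets. For fixed $r_0>0$, Theorem 2 gives the diagrams of $\max\{\sqrt{F_{\mu,\beta}},r_0\}$ within $\epsilon/(2r_0)$. In the hard instances of Theorem 3 the DTM is at least $1/50$ everywhere. The same tight rate therefore holds for the unsquared DTM above any fixed scale $r_0\le1/50$.

## 7 Discussion and conclusion

Random sign codes are an optimal representation for DTM persistence, up to logarithms, once their lengths follow the allocation (2). The minimum of the squared DTM is the trimmed variance, or the cost of $1$-means with outliers. Theorems 2 and 3 therefore also determine the one-pass memory for estimating that statistic with additive error.

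Several questions remain. Near scale zero, our guarantee in the unsquared DTM is only $\sqrt\epsilon$. The lower bound needs at least logarithmic dimension and concerns a single pass. Finally, the theorems concern memory: the decoder works on a simplex of dimension $\widetilde O(1/(\beta\epsilon))$, and we do not claim that it runs in polynomial time.

# Appendices

## A Proof of the upper bound

### A.1 Restriction to a convex set

**Lemma A.1 (Convex restriction).** *Let $F=F_{\mu,\beta}$.*

*(a) Let $\mathcal K$ be a ball or a polytope with $\operatorname{dist}(\bar\nu,\mathcal K)^2\le\gamma$ for all $\nu\in\mathcal P_\beta$. Then the persistence modules of $F$ and $F|_{\mathcal K}$ are $\gamma$-interleaved in every degree. In particular, $F$ and $F|_{\mathbb B}$ have the same diagrams.*

*(b) Let $\mathcal K=\operatorname{conv}\{a_i\}$ and $x_\alpha=\sum_i\alpha_ia_i$. Then $F|_{\mathcal K}$ and the function $\alpha\mapsto F(x_\alpha)$ on $\Delta$ have the same diagrams.*

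*Proof.* (a) Let $\pi$ be the nearest-point projection onto $\mathcal K$. Fix $x$, let $\nu$ be optimal at $x$, and put $w=x-\pi x$. Convexity gives $\langle w,\pi x-\pi\bar\nu\rangle\ge0$, so $\langle w,\pi x-\bar\nu\rangle\ge-|w|\sqrt\gamma$. Hence

$$|x-\bar\nu|^2\ge|\pi x-\bar\nu|^2-2|w|\sqrt\gamma+|w|^2\ge|\pi x-\bar\nu|^2-\gamma.$$

The convex function $|\cdot-\bar\nu|^2+\operatorname{Var}\nu$ dominates $F$. Therefore $F\le F(x)+\gamma$ on the segment from $x$ to $\pi x$. The inclusion of $\mathcal K$ and the map $\pi$ now induce the interleaving. One composite is an inclusion, and the other is homotopic to an inclusion along these segments.

(b) Triangulate $\mathcal K$ with vertices among the anchors. This gives a continuous map $\varsigma:\mathcal K\to\Delta$ with $x_{\varsigma(x)}=x$. The segment from $\alpha$ to $\varsigma(x_\alpha)$ stays in one fibre of $\alpha\mapsto x_\alpha$. That map is thus a homotopy equivalence on every sublevel set, and it commutes with the inclusions. □

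### A.2 Reduction to a small population

Rounding to the net changes each squared distance from a point of $\mathbb B$ by at most $4\eta$. It therefore changes every $F_{\mu,\beta'}$ on $\mathbb B$, and every diagram, by at most $4\eta$. From now on $\mu$ is the rounded measure.

Let $\mu'$ be the empirical measure of $N$ independent samples $Y_j$ from $\mu$, and let $\varepsilon_j$ be independent signs. Symmetrization and the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) give

$$\begin{aligned}\mathbb E\sup_{x\in\mathbb B,\,0\le t\le4}\Big|\int(t-|x-y|^2)_+\,d(\mu'-\mu)\Big|&\le\frac4N\,\mathbb E\sup_{x,t}\Big|\sum_j\varepsilon_j\big(t-|x|^2+2\langle x,Y_j\rangle-|Y_j|^2\big)\Big|\\&\le\frac{28}{\sqrt N}.\end{aligned}\tag{5}$$

Let $T=M_*+\sum_\ell M_\ell$, so that $T\ge1/(\beta\eta)$, and take $N=\lceil(100T/\delta)^2\rceil$. Then $\log N\le C\Lambda$, with $C$ independent of $C_0$. By (1), (5) and Markov's inequality, except with probability $0.28\delta$ we have $|F_{\mu',\beta'}-F_{\mu,\beta'}|\le\eta$ on $\mathbb B$ for all $\beta'\ge\beta$.

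Draw the $T$ samples of the sketch from $\mu'$, using independent uniform indices in $[N]$. The indices are distinct with probability at least $0.99$. Conditioned on this, the samples are independent with law $\mu$. So a guarantee for every $\mu'$ with failure probability $\delta/2$ gives one for $\mu$, with additional error $\eta$ and failure probability at most $0.78\delta/0.99\le\delta$.

We may thus assume that **$\mu$ is uniform on a population of $N$ labelled points**, and allow failure probability $\delta/2$. Supremum norms below are taken over this population.

### A.3 Coverings and anchors

**Lemma A.2 (Two coverings).** *Let $u_1,\dots,u_N$ and $v_1,\dots,v_M$ lie in the unit ball of a Hilbert space, and let $0<s\le1$.*

*(a) There is a set $\mathcal W$ of at most $(2N+1)^{1/s^2}$ vectors such that every $x$ in the unit ball has some $w\in\mathcal W$ with $\max_j|\langle x-w,u_j\rangle|\le s$.*

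*(b) The vectors $(\langle x,u_j\rangle)_{j\le N}$ with $x\in\operatorname{conv}\{v_i\}$ can be covered by $M^{\lceil1/s\rceil}(2N+1)^{1/s}$ supremum-norm balls of radius $s$.*

*Proof.* (a) Start at $w=0$. While $\langle x-w,\pm u_j\rangle>s$ for some $j$ and some sign, add $\pm su_j$ to $w$. Each step lowers $|x-w|^2$ by more than $s^2$. The final $w$ is therefore $s$ times a sum of $\lfloor1/s^2\rfloor$ elements of $\{0,\pm u_1,\dots,\pm u_N\}$.

(b) Average $\lceil1/s\rceil$ independent vectors $v_i$ drawn with mean $x$. The mean squared error is at most $s$, so some such average $x'$ satisfies $|x-x'|\le\sqrt s$. Apply (a), with accuracy $\sqrt s$, to $(x-x')/\sqrt s$. □

**Lemma A.3 (The anchor hull).** *With probability at least $1-\delta/6$, every $\nu\in\mathcal P_\beta$ satisfies $\operatorname{dist}(\bar\nu,\operatorname{conv}\{a_i\})^2\le C\eta$.*

*Proof.* For $s=1,1/2,1/4,\dots$, apply Lemma A.2(a) to the population with accuracy $s/4$, obtaining $\mathcal W_s$. Halfspaces with normal in $\mathcal W_s$ cut out at most $\exp(C\Lambda/s^2)$ subsets of the population. A subset of mass at least $C'\beta\eta/s^2$ contains no anchor with probability at most $\exp(-C'\Lambda/s^2)$. For large $C'$, a union bound over the subsets and over $s$ shows that, with probability $1-\delta/6$, all such subsets contain anchors.

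Let $e$ be a unit vector, put $H=\max_i\langle e,a_i\rangle$, and let $w\in\mathcal W_s$ approximate $e$. The halfspace $\{\langle w,y\rangle\ge H+3s/4\}$ contains no anchor. It contains every population point with $\langle e,y\rangle\ge H+s$. Rounding $s$ down to a dyadic value gives

$$\mu\{\langle e,y\rangle\ge H+s\}\le4C'\beta\eta/s^2\qquad\text{for all }s>0,$$

the set being empty for $s>2$. For $\nu\le\mu/\beta$ it follows that

$$\langle e,\bar\nu\rangle-H\le\int_0^\infty\min\{1,4C'\eta/s^2\}\,ds=4\sqrt{C'\eta}.$$

Taking the supremum over $e$ proves the claim. □

### A.4 Uniform multilevel estimation

Define the exact counterparts of the decoder's quantities by

$$G(\alpha,y)=\sum_i\alpha_i|a_i-y|^2,\qquad h(\alpha,t)=\int(t-G(\alpha,y))_+\,d\mu(y),$$

and let $A(\alpha,t)=\{y:G(\alpha,y)<t\}$.

**Lemma A.4 (Accuracy and entropy of the codes).**

*(a) With probability at least $1-\delta/6$, we have $\big|D_\ell(y,y')-|y-y'|^2\big|\le\sigma_\ell$ for all levels and all population pairs.*

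*(b) Fix the hyperplanes, the anchors, a level $\ell$, and $0<s\le4$. Every subfamily of $\{\psi_\ell(\alpha,t;\cdot):\alpha\in\Delta,\ 0\le t\le4\}$ contains a supremum-norm $s$-net of size at most $\exp(C\Lambda/s)$.*

*Proof.* (a) For nonzero $y,y'$, each sign differs with probability $\angle(y,y')/\pi$. For large $C_0$, Hoeffding's inequality and a union bound put every $H_\ell$ within $\sigma_\ell/(4\pi)$ of its mean. On $[0,1]^3$, the function $r^2+r'^2-2rr'\cos\pi H$ is $4$-Lipschitz in each radius and $2\pi$-Lipschitz in $H$. The error is thus at most $\eta/2+\sigma_\ell/2\le\sigma_\ell$. If either point is zero, the angular term vanishes.

(b) Scale the sign strings to unit vectors $z,z'$. Then

$$\cos(\pi H_\ell)=\sin\big(\tfrac\pi2\langle z,z'\rangle\big)=\langle U^+(z),U^-(z')\rangle,$$

where

$$U^\pm(z)=\bigoplus_{j\ge0}(\pm1)^j\sqrt{\frac{(\pi/2)^{2j+1}}{(2j+1)!}}\;z^{\otimes(2j+1)}.$$

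We have $|U^\pm(z)|^2=\sinh(\pi/2)<5/2$. So $D_\ell$ is the inner product of $(\hat r^2,1,-\sqrt2\,\hat rU^+(z))$ and $(1,\hat r'^2,\sqrt2\,\hat r'U^-(z'))$, both of squared norm at most $7$.

By Lemma A.2(b), the functions $G_\ell(\alpha,\cdot)$ have an $s/8$-cover of size $\exp(C\Lambda/s)$. The same holds at level $\ell-1$. Combining these with an $s/8$-grid for $t$ gives an $s/2$-cover of the functions $\psi_\ell$. Choose one member of the subfamily from each ball that meets it. □

**Lemma A.5 (Multilevel deviation).** *Fix the anchors, and hyperplanes for which the conclusion of Lemma A.4(a) holds. With probability at least $1-\delta/6$ over the remaining samples,*

$$|\hat h(\alpha,t)-h(\alpha,t)|\le C\eta\,\big(\beta+\mu(A(\alpha,t))\big)\qquad\text{for all }\alpha\in\Delta,\ t\le4.\tag{6}$$

*Proof.* Both functions vanish for $t\le0$, so let $0\le t\le4$. Since $|G_\ell-G|\le\sigma_\ell$,

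$$(t-G)_+-2\sigma_\ell\le\phi_\ell\le(t-G)_+.$$

Hence $\phi_\ell$ and $\psi_\ell$ vanish outside $A=A(\alpha,t)$, and $|\psi_\ell|\le4\sigma_\ell$. For $\ell=0$ the last bound holds because $t\le4$. The expectation of $\hat h$ is $\int\phi_L\,d\mu$, which is within $2\eta\mu(A)$ of $h$.

Fix $\ell$ and $p=2^j\beta$ with $0\le j\le\lceil\log_2(1/\beta)\rceil$. Let $\Psi$ be the family of the $\psi_\ell(\alpha,t;\cdot)$ with $\mu(A(\alpha,t))\le p$. Put $s_i=4\sigma_\ell2^{-i}$, and let $I\le C\Lambda$ be the first index with $s_I\le\beta\eta/\Lambda$. Take $s_i$-nets in $\Psi$ from Lemma A.4(b), using $\{0\}$ for $i=0$.

Every member of $\Psi$ is a sum of $I$ differences of successive net points and a remainder bounded by $s_I$. There are at most $\exp(C\Lambda/s_i)$ possible $i$-th differences $g$. Each satisfies $|g|\le3s_i$ and is supported on mass at most $2p$, so its variance is at most $18ps_i^2$. Bernstein's inequality gives

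$$\Big|\int g\,d(\mu_\ell-\mu)\Big|\le C\Big(\sqrt{\frac{p\,s_i\Lambda}{M_\ell}}+\frac\Lambda{M_\ell}\Big)$$

except with probability $2\exp(-C'\Lambda/s_i)$, where $C'$ can be made large by increasing $C$. There are $O(\Lambda^3)$ triples $(\ell,p,i)$, and $s_i\le4$. All these bounds therefore hold together with probability $1-\delta/6$.

Summing over $i$ and using (2), $\sigma_\ell\ge\eta$ and $p\ge\beta$, we obtain

$$\sup_{\psi\in\Psi}\Big|\int\psi\,d(\mu_\ell-\mu)\Big|\le C\Big(\sqrt{\frac{p\,\sigma_\ell\Lambda}{M_\ell}}+\frac{\Lambda^2}{M_\ell}\Big)+2s_I\le\frac{C\eta p}\Lambda.$$

Given $(\alpha,t)$, choose $p$ with $\mu(A)\le p\le2(\beta+\mu(A))$, and sum over the $L+1\le C\Lambda$ levels. □

The error in (6) is large when $\mu(A)$ is much larger than $\beta$. The running maximum in (3) converts this error into a small shift of $t$.

**Lemma A.6 (Running maximum).** *Fix $\alpha$ and drop it from the notation. Put $w(t)=\beta+\mu(A(t))$ and $J_0=\lceil\log_2(2/\beta)\rceil$. If $|\hat h-h|\le\xi w$ on $(-\infty,4]$, then for all $t\le4$,*

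$$h(t-2J_0\xi)-2\xi\beta\ \le\ \max_{s\le t}\hat h(s)\ \le\ h(t+\xi)+\xi\beta.$$

*Proof.* The function $h$ is nondecreasing, and $h(s+u)\ge h(s)+u(w(s)-\beta)$ for $u\ge0$. Taking $u=\xi$ gives the upper bound.

For the lower bound put $t_j=t-2j\xi$. Since $\beta\le w\le2$, some $0\le j<J_0$ satisfies $w(t_j)\le2w(t_{j+1})$. For this $j$,

$$\hat h(t_j)\ge h(t_j)-2\xi w(t_{j+1})\ge h(t_{j+1})-2\xi\beta\ge h(t-2J_0\xi)-2\xi\beta.\qquad\square$$

### A.5 Composing the errors

*Proof of Theorem 2.* The events of Lemmas A.3, A.4(a) and A.5 hold together with probability at least $1-\delta/2$. Assume that they hold, and fix $\beta'\in[\beta,1]$.

Put $V(\alpha)=\frac12\sum_{i,j}\alpha_i\alpha_j|a_i-a_j|^2$. Then $G(\alpha,y)=|x_\alpha-y|^2+V(\alpha)$, and this lies in $[0,4]$. By (1),

$$F_{\mu,\beta'}(x_\alpha)=\max_t\{t-h(\alpha,t)/\beta'\}-V(\alpha),$$

with a maximizer $t^*\in[0,4]$.

Apply Lemma A.6 with $\xi=C\eta$, which is at most $1$ by the choice of $\eta$ below. Its lower bound shows that the outer maximum in (3) exceeds the true maximum by at most $(2J_0+2)\xi$. Its upper bound, at $t=t^*-\xi$, shows that it falls short by at most $2\xi$. The quadratic term of (3) is within $\eta/2$ of $V$. Hence

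$$\sup_{\alpha\in\Delta}|\hat f_{\beta'}(\alpha)-F_{\mu,\beta'}(x_\alpha)|\le C\eta\log(2/\beta).$$

Since $\mathcal P_{\beta'}\subseteq\mathcal P_\beta$, Lemmas A.1 and A.3 put the diagrams of $\alpha\mapsto F_{\mu,\beta'}(x_\alpha)$ within $C\eta$ of those of $F_{\mu,\beta'}$. Together with Section A.2, the total error is at most $C\eta\log(2/\beta)$. Take $\eta$ to be the largest power of two below $\epsilon/(C\log(2/\beta))$, with $C$ large.

A level-$\ell$ record has at most $C\Lambda\min\{d,\sigma_\ell^{-2}\}$ bits, and $M_*\le M_L$. By (2) and (4), all records together have at most $C\Lambda^5\min\{\sqrt d,1/\eta\}/(\beta\eta^2)$ bits. Substituting $\eta$ gives the stated size. □

## B Proof of the lower bound

The notation of this appendix is independent of Appendix A. Truth values are signs, with $+1$ meaning true, and $\odot$ is the coordinatewise product.

### B.1 Imported results

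* **Indexing** (Kremer et al., 1999). Alice has $N$ bits and sends one message to Bob, who has an index. If Bob recovers the indexed bit with probability at least $0.6$ on every input, the message has $\Omega(N)$ bits, even with public randomness.
* **Codes** (Spielman, 1996). There is an absolute $\rho\in(0,1/2)$ such that every $k\ge1$ admits a code $E:\{\pm1\}^k\to\{\pm1\}^P$ with $k\le P\le Ck$, relative distance at least $2\rho$, and an encoding circuit of size $O(k)$. By prepending the message and adjusting constants, we may assume that $E(x)$ begins with $x$.
* **Proofs of proximity** (Dinur, 2007, Corollary 8.4, building on Ben-Sasson & Sudan, 2008; see also Goldreich & Meir, 2007). For this $\rho$ there is $\gamma\in(0,1)$ such that every Boolean circuit of size $s\ge2$ has a 3-CNF formula, in its inputs and auxiliary variables, with at most $Cs\log^Cs$ clauses and two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $\rho$ from all accepted inputs, each of its extensions violates at least a fraction $\gamma$ of the clauses.

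The last result is usually stated for constraints of constant size. Replacing each constraint by a constant number of clauses gives the form above.

For $u\in[k]$ and $\omega\in\{\pm1\}^P$, a circuit of size $O(k)$ recognizes

$$\mathcal S(u,\omega)=\{E(x)\odot\omega:x_u=1\}.$$

Let $\Phi(u,\omega)$ be the corresponding formula. By repeating the list of clauses, we may assume that the number $Q$ of clauses satisfies $P\le Q\le K$. Here $K\le Ck\log^C(2k)$ is an integer depending only on $k$.

### B.2 Tables and addresses

Let $r\ge0$ be an integer, and put

$$m=2r+1,\qquad\mathcal Y=\{\pm1\}^m,\qquad\tau=2^{-r}/m^2,\qquad J=K^2.$$

Expectations $\mathbb E_y$ and norms of functions refer to the uniform measure on $\mathcal Y$. Let $\chi_z(y)=\operatorname{sign}\langle z,y\rangle$ and $(\mathsf Mc)(z)=\mathbb E_y\,\chi_z(y)c(y)$.

A *table* is a family of odd functions $\theta_{ij}:\mathcal Y\to\{\pm1\}$, for $i\le P$ and $j\le J$. Write $\Theta_z$ for the $P\times J$ matrix $(\theta_{ij}(z))$.

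**Lemma B.1 (Storing a table).**

*(a) The operator $\mathsf M$ is self-adjoint and invertible on odd functions, where $\|\tau\mathsf M^{-1}\|\le1$.*

*(b) Put $c_{ij}=\tau\mathsf M^{-1}\theta_{ij}$ and $\lambda=\sqrt{2\log(200\cdot2^mK)}$. Fix $z\in\mathcal Y$ and $j_*\le J$. With probability at least $0.97$, a uniformly random table satisfies*

$$\max_{i,y}|c_{ij_*}(y)|\le\lambda,\qquad\|\Theta_z\|^2\le200J,\qquad\mathbb E_y\|\Theta_y\|^2\le200J.\tag{7}$$

*Proof.* (a) The operator is convolution with the majority function, so the characters diagonalize it. On characters of degree $2j+1$, its eigenvalue has absolute value

$$\binom rj\binom{2r}{2j}^{-1}\binom{2r}r4^{-r}$$

(O'Donnell, 2014, Theorem 5.19). Vandermonde's identity and log-concavity give $\binom{2r}{2j}\le(r+1)\binom rj^2\le m2^r\binom rj$. Also $\binom{2r}r\ge4^r/m$. Each of these eigenvalues is therefore at least $\tau$ in absolute value.

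(b) Identify odd functions with their values on the half cube $\{y_1=1\}$. By (a), each $c_{ij_*}(y)$ is a sum of independent signs whose coefficient vector has norm at most $1$. By Hoeffding's inequality and a union bound, the first condition fails with probability at most $0.01$.

The matrix $\Theta_y\Theta_y^{\top}$ has diagonal entries $J$. Its off-diagonal part has expected Frobenius norm at most $P\sqrt J\le J$. So $\|\Theta_y\|^2$ has expectation at most $2J$ for every $y$, and Markov's inequality handles the other two conditions. □

### B.3 A signed sum that reads one bit

Fix a table, an address $z$, a column $j_*$, and a formula $\Phi=\Phi(u,\omega)$. We use the following sign variables:

* Alice's variables $s_i(y)$, for $i\le P$ and $y\in\mathcal Y$;
* Bob's variables, namely a reference sign $t_0$, the inputs $t=(t_1,\dots,t_P)$ of $\Phi$, its auxiliary variables, and two slack variables per clause.

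For a clause $e$ with literals $l_1,l_2,l_3$ and slacks $v_1,v_2$, put $w_e=(l_1,l_2,l_3,v_1,v_2,-t_0)$. Let $\Pi$ be the orthogonal projection of $\mathbb R^6$ onto the vectors with coordinate sum zero. Then $|\Pi w_e|^2=6-\langle w_e,\mathbf 1\rangle^2/6$. Suppose that $t_0=1$. If the clause is satisfied, the slacks can be chosen to give the value $6$. If it is violated, then $\langle w_e,\mathbf 1\rangle\le-2$ and the value is at most $6-2/3$.

Put $\kappa=\rho\gamma/(400\lambda K)$. Define a vector $Z\in\mathbb R^{mP}\oplus\mathbb R^{6K}\oplus\mathbb R^J$ by

$$\begin{aligned}Z^{\rm adr}_i&=K^{-1}\big(2t_iz+\mathbb E_y\,s_i(y)y\big),&&i\le P,\\ Z^{\rm cl}_e&=K^{-1}\Pi w_e,&&e\le Q,\\ Z^{\rm col}_j&=t_0\mathbf 1\{j=j_*\}+\frac\kappa K\sum_i\mathbb E_y\,s_i(y)c_{ij}(y),&&j\le J,\end{aligned}$$

with unused coordinates zero. The vector $Z$ is linear in the sign variables. Call the coefficient vector of a variable its *generator*.

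Alice's generators depend only on the table. Since $\|c_{ij}\|\le1$, their total length is at most $\sqrt m+\kappa\sqrt J\le\sqrt m+1$. Bob's generators depend only on $(z,j_*,\Phi)$, and their total length is at most $2\sqrt m+7$.

By symmetry, $\mathbb E_y\,\chi_z(y)y=a_mz$ for a number $a_m\ge0$ depending only on $m$. Let $R$ be the maximum of $|Z|^2$ over all signs, and put

$$R_0=1+\frac{P(2+a_m)^2m+6Q}{K^2}+\frac{2\kappa\tau P}K,\qquad\Gamma=\frac{\rho\kappa\tau P}K.$$

**Lemma B.2 (Gap).** *Let $\theta^*=(\theta_{ij_*}(z))_{i\le P}$.*

*(a) If $\theta^*\in\mathcal S(u,\omega)$, then $R\ge R_0$.*

*(b) If $\theta^*$ has relative distance at least $2\rho$ from $\mathcal S(u,\omega)$ and (7) holds, then $R\le R_0-\Gamma$.*

*Proof.* Negating all signs preserves $|Z|$, so assume $t_0=1$. Write $s_i=t_i\chi_z+\zeta_i$. Since $\mathsf Mc_{ij}=\tau\theta_{ij}$,

$$Z^{\rm col}=e_{j_*}+\frac\kappa K\big(\tau\Theta_z^\top t+\xi\big),\qquad\text{where }\ \xi_j=\sum_i\mathbb E_y\,\zeta_i(y)c_{ij}(y)\tag{8}$$

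and $e_{j_*}$ is a standard basis vector.

(a) Take $t=\theta^*$, a satisfying extension, the best slacks, and $\zeta=0$. The address and clause blocks contribute $(P(2+a_m)^2m+6Q)/K^2$. By (8), the column block contributes at least $1+2\kappa\tau P/K$.

(b) Let $\varphi_i$ be the fraction of $y$ with $\zeta_i(y)\ne0$, and let $\varphi=\sum_i\varphi_i$. Where $\zeta_i$ is nonzero it equals $-2t_i\chi_z$. Thus $\|\zeta_i\|^2=4\varphi_i$.

*The address block.* Put $x_i=\mathbb E_y\,\zeta_i(y)y$. Bessel's inequality gives $|x_i|^2\le4\varphi_i$. Since $m$ is odd, $|\langle z,y\rangle|\ge1$, and so $t_i\langle z,x_i\rangle\le-2\varphi_i$. Hence

$$K^2|Z_i^{\rm adr}|^2=|(2+a_m)t_iz+x_i|^2\le(2+a_m)^2m-4\varphi_i.\tag{9}$$

*The column block.* By (7), $|\xi_{j_*}|\le2\lambda\varphi$. Let $\zeta_i'$ be the image under $\tau\mathsf M^{-1}$ of the odd part of $\zeta_i$. Self-adjointness gives $\xi=\mathbb E_y\,\Theta_y^\top\zeta'(y)$. By Cauchy–Schwarz, Lemma B.1(a) and (7),

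$$|\xi|^2\le\mathbb E_y\|\Theta_y\|^2\sum_i\|\zeta_i'\|^2\le800J\varphi.$$

Also $|\Theta_z^\top t|^2\le200JP$. Expanding (8) and using $J=K^2$ gives

$$|Z^{\rm col}|^2\le1+\frac{2\kappa\tau}K\langle\theta^*,t\rangle+400\kappa^2\tau^2P+\Big(\frac{4\kappa\lambda}K+1600\kappa^2\Big)\varphi.$$

By the choice of $\kappa$, the third term is at most $\Gamma$. The last term is at most $\varphi/K^2$, so the loss in (9) absorbs it.

*The total.* Adding the clause block, we obtain

$$|Z|^2\le R_0+\Gamma-\frac{4\kappa\tau}K\,\#\{i:t_i\ne\theta_i^*\}-\frac2{3K^2}\,\#\{\text{violated clauses}\}.$$

If $t$ differs from $\theta^*$ in at least $\rho P$ positions, the first penalty is at least $4\Gamma$. Otherwise $t$ has relative distance at least $\rho$ from $\mathcal S(u,\omega)$, so at least $\gamma Q\ge\gamma P$ clauses are violated. Since $\Gamma\le\gamma P/(400K^2)$, the second penalty then exceeds $2\Gamma$. In both cases $|Z|^2\le R_0-\Gamma$. □

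### B.4 From generators to a measure

Let $W=24m$. Fix $\lceil1/\beta\rceil+\lceil4/\beta\rceil$ *labels*, which are unit vectors at mutual distance at least $1$. Such vectors exist in dimension $O(\log(1/\beta))$.

Given a label $o$ and a list of generators, define their *cluster* as follows. For each nonzero generator $v$ it has the two atoms

$$\Big(\frac o2,\ \pm\frac v{20|v|}\Big)\in\mathbb B,\qquad\text{each of mass }\frac{\beta|v|}W.$$

We also regard a single atom at $(o/2,0)$ as a cluster. Clusters have diameter at most $1/10$, and clusters with different labels are at distance at least $1/2$.

**Lemma B.3 (The first birth time).** *Let $\mu$ be a probability measure made of clusters with distinct labels. Suppose that one of them, the active cluster, has generators of total length $W$, and that each of the others has mass at most $\beta/4$. Then*

$$\min F_{\mu,\beta}=\frac1{400}\Big(1-\frac{R'}{W^2}\Big),\qquad\text{where }R'=\max_\pm\Big|\sum_{v\text{ active}}\pm v\Big|^2.$$

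*Proof.* First consider $\nu\in\mathcal P_\beta$ supported on the active cluster. Each of the two atoms of $v$ has capacity $|v|/W$. The second block of $\bar\nu$ therefore lies in the zonotope $(20W)^{-1}\sum_v[-v,v]$. Every point of this zonotope is attained, by giving each pair of atoms total weight $|v|/W$. The variance of $\nu$ is $1/400$ minus the squared norm of this block. Its minimum over such $\nu$ is thus the stated value.

In particular, $\min F_{\mu,\beta}\le1/400$. Let $x$ be a minimizer, with optimal measure $\nu$. By Markov's inequality, $\nu$ gives mass at least $3/4$ to the ball of radius $1/10$ about $x$. This ball meets only one cluster. It must be the active one, because the others have $\nu$-mass at most $1/4$.

All active atoms are then within $1/5$ of $x$, and all other atoms are at distance at least $2/5$. The active cluster has mass $2\beta$, so $\nu$ is supported on it. □

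### B.5 The protocol

*Proof of Theorem 3.* Suppose that the algorithm uses $B$ bits.

*Parameters.* Put $\mathcal L=\log(1/\epsilon)$ and $D=\min\{\sqrt d,1/\epsilon\}$. Whenever $k\le1/\epsilon$ and $2^r\le1/\epsilon$, the quantities $K/k$, $m$ and $\lambda$ are bounded by fixed powers of $\mathcal L$. Since $P\ge k$, there is an absolute constant $C_1$ such that, in this range and for small $\epsilon$,

$$K\le k\mathcal L^{C_1},\qquad\frac\Gamma{800W^2}\ge\frac4{2^rk\mathcal L^{C_1}}.$$

Take $k=\max\{1,\lfloor D/\mathcal L^{C_1+1}\rfloor\}$. For small $\epsilon$ we have $\epsilon k\mathcal L^{C_1}\le1$. Let $r\ge0$ be the largest integer with $2^r\le1/(\epsilon k\mathcal L^{C_1})$. Then

$$\frac\Gamma{800W^2}\ge4\epsilon,\qquad kJ4^r\ge k^34^r\ge\frac D{8\epsilon^2\mathcal L^{3C_1+1}}.\tag{10}$$

The construction uses at most $K^2+(m+6)K$ coordinates for $Z$, three reserved coordinates, and $O(\log(1/\beta))$ coordinates for labels. We have $m=O(\mathcal L)$, and either $K=O(1)$ or $K\le\sqrt d/\mathcal L$. The hypothesis on $d$ therefore leaves enough room.

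*Alice.* Her input consists of messages $x_{g,j,z}\in\{\pm1\}^k$, for $g\le\lceil1/\beta\rceil$, $j\le J$, and $z\in\mathcal Y$ with $z_1=1$. This is $\lceil1/\beta\rceil kJ4^r$ bits. The public randomness supplies independent uniform pads $\omega_{g,j,z}\in\{\pm1\}^P$. For each $g$, she forms the table with

$$(\theta_{ij}(z))_{i\le P}=E(x_{g,j,z})\odot\omega_{g,j,z},$$

extended to be odd in $z$. For every fixed input, this table is uniformly random.

She takes her generators for the table and adds one more, of length less than $\epsilon$, in the first reserved coordinate. Its length is chosen so that the total length $W_g$ is a multiple of $\epsilon$. Then $W_g\le3m$, so the cluster of these generators at the $g$-th label has mass at most $\beta/4$.

She feeds her clusters to the algorithm, and sends Bob its state together with the numbers $W_g$. The message has $B+O(\mathcal L/\beta)$ bits.

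*Bob.* He wants bit $u$ of $x_{g,j_*,z}$. He adds his generators for $(z,j_*,\Phi(u,\omega_{g,j_*,z}))$ to cluster $g$. The total length in that cluster is now at most $12m=W/2$, and he knows it. He raises it to $W$ with two generators of equal length $p\le W/2$ in the other two reserved coordinates.

The total mass is now at most $2\beta+1/4\le3/4$, and he knows it as well. He raises it to $1$ with atoms of mass at most $\beta/4$ at the unused labels.

Lemma B.3 applies, and

$$R+2p^2\le R'\le R+2p^2+\epsilon^2.$$

If the requested bit is $1$, then Lemma B.2(a) gives $R'\ge R_0+2p^2$. If it is $-1$, then $\theta^*$ has relative distance at least $2\rho$ from $\mathcal S(u,\omega_{g,j_*,z})$, by the distance of the code. Provided that (7) holds, Lemma B.2(b) and $\epsilon^2\le\Gamma/2$ then give $R'\le R_0+2p^2-\Gamma/2$.

By (10), the values of $\min F_{\mu,\beta}$ in the two cases lie on opposite sides of an interval of length $4\epsilon$ that Bob knows. Note also that $R'\le(W/2)^2+2p^2\le3W^2/4$, so $\min F_{\mu,\beta}\ge1/1600$. This is the bound used in Remark 6.

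*Integer multiplicities.* Each player actually feeds an atom of mass $a$ as $\lfloor n_1a\rfloor$ copies, for a public integer $n_1$. The number $A$ of atoms is polynomial in $1/(\beta\epsilon)$. The empirical measure of the stream is within $2A/n_1$ of $\mu$ in $\ell_1$ norm. The minimum of the squared DTM is attained in $\mathbb B$, so by (1) it changes by at most $8A/(\beta n_1)$. A polynomially large $n_1$ makes this at most $\epsilon/2$.

*Conclusion.* Bob recovers his bit with probability at least $2/3-0.03>0.6$. The indexing bound gives

$$B+O(\mathcal L/\beta)\ge c\,kJ4^r/\beta.$$

The theorem follows from (10) when $\epsilon_0$ is small enough. □

## C Offline descriptions and the Rips-type target

*Proof of Proposition 4.* By (5) and Lemma A.1(a), at a cost of $\epsilon/2$ we may assume that $\mu$ has $N=O((\beta\epsilon)^{-2})$ atoms. Write $F=F_{\mu,\beta}$.

If $x$ is a local minimizer of $F$ and $\nu$ is optimal at $x$, then $x=\bar\nu$ by (1). So $x$ lies in the convex hull of the atoms, and $F(y)\le F(x)+|y-x|^2$ for all $y$.

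The elder rule assigns to each degree-zero bar a local minimizer at which it is born. Suppose that two of these, $x$ and $x'$, are within distance $2\sqrt p$. The segment between them lies in $\{F\le\max(F(x),F(x'))+p\}$, so the younger bar has length at most $p$. The minimizers of the bars longer than $p$ are therefore more than $2\sqrt p$ apart. As in the proof of Lemma A.2(b), each is within $\sqrt p$ of an average of $\lceil1/p\rceil$ atoms. Hence there are at most $N^{\lceil1/p\rceil}$ such bars.

All finite endpoints lie in $[0,4]$. Round them down to multiples of $\epsilon/4$, and discard the bars of rounded length at most $\epsilon/4$. For each $2\le j\le16/\epsilon$, there are $O(1/\epsilon)$ possible bars of rounded length $j\epsilon/4$. The multiplicity of each takes $O(\log N/(j\epsilon))$ bits. Summing over $j$ and adding the essential bar gives $O(\epsilon^{-2}\log N\log(1/\epsilon))$ bits. □

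*Proof of Proposition 5.* Choose $N=\Omega(\min\{n,2^{cd}\})$ unit vectors $u_i\in\mathbb R^{d-1}$ at mutual distance at least $1$, with $4N\le n$. Alice has a set $S\subseteq[N]$ and inserts the points $(-0.5,\,0.8u_i)$ for $i\in S$. Bob has an index $j$. He inserts $(0.5,\,0.8u_j)$ and $N$ copies of each of $(\pm1.1,0)$.

The two repeated points have mass at least $1/4$, so they enter the filtration at time $0$. Every other point is at distance $1$ from one of them, and so enters by time $1$.

If $j\in S$, an edge of length $1$ joins the two sides, and the complex is connected at time $1$. If $j\notin S$, every edge between the sides has length at least $\sqrt{1.64}>1.28$.

Scale by $1/2$, so that all points lie in $\mathbb B$. In the first case every finite degree-zero bar dies by time $0.5$. In the second, a finite bar born at $0$ survives beyond $0.64$. An approximation within $1/20$ distinguishes the two cases, and the indexing bound gives $\Omega(N)$ bits. □
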